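\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amssymb}
\usepackage{amsmath}
\journalname{}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{A selection-free proof of the Ky Fan minimax inequality for quasiequilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Castellani, Giuli and Pappalardo on the existence of quasiequilibria in finite dimension.
The original argument relies on the Michael selection theorem for maps whose convex values need not be closed.
Here no selection is used or constructed.
A solution is obtained as the first coordinate of any fixed point of one explicit continuous map, and the only results quoted are the Brouwer theorem and the separation of a point from a convex set.
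No assumption is added and the information on the position of the solution is retained.
\end{abstract}

\section{Introduction}

The Ky Fan minimax inequality \cite{Fa72} is the basic existence result for equilibrium problems on a compact convex set.
When the feasible set moves with the unknown one speaks of a quasiequilibrium problem.
Cubiotti \cite{Cu95,Cu97} studied such problems in $\R^n$ for a constraint map which is lower semicontinuous and has a closed set of fixed points.
In the same setting Castellani, Giuli and Pappalardo \cite[Theorem 3.1]{CaGiPa18} obtained an existence theorem which contains the finite dimensional Ky Fan inequality and also indicates where a solution lies.

Their proof pastes the data into a single set-valued map, takes a continuous selection of it by \cite[Theorem 3.1$'''$]{Mi56} and applies the Brouwer theorem.
The selection step carries the difficulty, since neither the graph nor the values of this map need be closed.
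The later treatments known to us also go through selections: Cotrina and Z\'u\~niga \cite{CoZu19} use the same theorem of Michael for non-self constraint maps, while Castellani and Giuli \cite{CaGi20} prove a variant of it in order to work in metric vector spaces.

The purpose of this note is to show that the selection step can be dropped.
We attach a variable point to each set of a countable base and, in the spirit of the map of Nash \cite{Na51}, we move each point towards the points attached to suitable smaller sets.
When nothing moves, each relevant point is an average of later ones, and comparing the values of one affine function at these points shows that a solution has been reached.
Section 2 fixes the notation and states the two classical tools.
Section 3 contains the proof, followed by a comparison with the earlier arguments and an account of the ideas taken from them.

\section{Basic concepts}

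Throughout, $C\subseteq\R^n$ is nonempty, convex and compact.
For $A\subseteq C$, the symbols $\inte_C A$ and $\partial_C A$ stand for the interior and the boundary of $A$ relative to $C$, and $\cl A$ for its closure.
We agree that $\dist(x,\emptyset)=+\infty$.

A set-valued map $\Phi:C\rightrightarrows C$ is allowed to have empty values, and we put $\fix\Phi:=\{x\in C:x\in\Phi(x)\}$.
We call $\Phi$ lower semicontinuous on $A$ if its restriction to $A$ is lower semicontinuous, that is, if
$$\{x\in A:\Phi(x)\cap U=\emptyset\}$$
is closed in $A$ whenever $U$ is open in $C$.
This holds in particular if $\Phi$, as a map on $C$, is lower semicontinuous at each point of $A$.

The first tool is proper separation \cite[Theorems 11.1 and 11.3]{Ro70}.
\vskip.3truecm
\noindent{\bf Separation Theorem.}
\emph{If $A\subseteq\R^n$ is nonempty and convex and $x\notin A$, then there is a unit vector $p$ such that $\langle p,y-x\rangle\ge0$ for all $y\in A$, with strict inequality for at least one $y\in A$.}
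\vskip.3truecm
The second is the Brouwer theorem: a continuous self-map of a nonempty convex compact subset of a Euclidean space has a fixed point.
We use it in the following well known form, a special case of the theorem of Tychonoff \cite{Ty35}.
\vskip.3truecm
\noindent{\bf Brouwer Theorem for countable products.}
\emph{Let $Z=\prod_{i\ge0}Z_i$ be a product of nonempty convex compact subsets of $\R^n$, with the product topology. Then every continuous map $T=(T_i)_{i\ge0}:Z\to Z$ has a fixed point.}
\vskip.3truecm
Indeed, freezing the coordinates of index greater than $N$ and applying the Brouwer theorem to the others gives $z^N\in Z$ with $T_i(z^N)=z^N_i$ for all $i\le N$.
Any cluster point of $(z^N)$ in the compact space $Z$ is fixed by $T$.

\section{Existence results}

Given $f:C\times C\to\R$ and $K:C\rightrightarrows C$, the quasiequilibrium problem asks for a point $x\in C$ with
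\begin{equation}\label{eq:qep}
x\in K(x)\qquad\mbox{and}\qquad f(x,y)\ge0\quad\forall y\in K(x).
\end{equation}
In terms of the map
$$F(x):=\{y\in C:f(x,y)<0\},$$
this means that $x\in\fix K$ and $F(x)\cap K(x)=\emptyset$.
The next statement is \cite[Theorem 3.1]{CaGiPa18}, together with the two refinements noted there after its proof: the weaker condition on $f(x,x)$ and the position of the solution.

\begin{theorem}\label{th:main}
Let $K$ be lower semicontinuous on $C$ with nonempty convex values, let $D:=\fix K$ be closed, and let $f(x,x)\ge0$ for all $x\in D$.
If
\begin{enumerate}
\item[\em i)] $F(x)$ is convex for all $x\in D$,
\item[\em ii)] $F$ is lower semicontinuous on $D$,
\item[\em iii)] $F\cap K$ is lower semicontinuous on $\partial_C D$,
\end{enumerate}
then (\ref{eq:qep}) has a solution $x$ such that either $x\in\partial_C D$, or $x\in\inte_C D$ and $f(x,y)\ge0$ for all $y\in C$.
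\end{theorem}
{\bf Proof.} As in \cite{CaGiPa18}, put
$$G(x):=\left\{\begin{array}{ll}
F(x) & \mbox{ if } x\in\inte_C D,\\
F(x)\cap K(x) & \mbox{ if } x\in\partial_C D,\\
K(x) & \mbox{ if } x\in C\setminus D.
\end{array}\right.$$
Each $G(x)$ is convex and does not contain $x$.
Since $K$ has nonempty values, any $x$ with $G(x)=\emptyset$ lies in $D$ and is a solution of the required kind.
For $U$ open in $C$, the set $E(U):=\{x\in C:G(x)\cap U=\emptyset\}$ is closed, because it is the union of the three closed sets
\begin{gather*}
\{x\in D:F(x)\cap U=\emptyset\},\qquad\{x\in C\setminus\inte_C D:K(x)\cap U=\emptyset\},\\
\{x\in\partial_C D:F(x)\cap K(x)\cap U=\emptyset\}.
\end{gather*}
(A point of $\partial_C D$ which is in one of the first two sets is also in the third.)

\medskip\noindent\emph{The map.}
For each $k\ge1$ cover $C$ by finitely many open balls of radius $1/k$ centered in $C$.
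List their intersections with $C$, one cover after the other, as $U_1,U_2,\ldots$, and let $U_0:=C$.
Set
$$\delta_i:=\diam U_i,\qquad J_i:=\{j>i:U_j\subseteq U_i\}.$$
Then $\delta_j\to0$ and each point of $C$ lies in $U_j$ for infinitely many $j$.
As $U_i$ is open in $C$, it follows that the sets $U_j$ with $j\in J_i$ cover $U_i$.
Since $E(U_j)$ is closed, the continuous function
$$w_j(x):=2^{-j}\min\{1,\dist(x,E(U_j))\}$$
is positive exactly when $G(x)$ meets $U_j$.
On $Z:=\prod_{i\ge0}\cl U_i$ define
\begin{equation}\label{eq:T}
T_i(z):=z_i+\sum_{j\in J_i}w_j(z_0)\,(z_j-z_i),\qquad i\ge0.
\end{equation}
The series converges uniformly.
Since $\sum_{j\ge1}w_j\le1$, each truncation of the right-hand side is a convex combination of points of the closed convex set $\cl U_i$.
Hence $T$ is a continuous self-map of $Z$ and has a fixed point $z$.

\medskip\noindent\emph{The point $x:=z_0$ satisfies $G(x)=\emptyset$.}
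Otherwise the Separation Theorem gives a function $\ell(y):=\langle p,y-x\rangle$, with $\|p\|=1$, which is nonnegative on $G(x)$ and positive at some $\bar y\in G(x)$.
Call an index $i$ \emph{active} if $G(x)$ meets $U_i$.
If $i$ is active then so is some $j\in J_i$, and $T_i(z)=z_i$ yields
\begin{equation}\label{eq:mean}
\ell(z_i)=\frac{\sum_{j\in J_i}w_j(x)\,\ell(z_j)}{\sum_{j\in J_i}w_j(x)}.
\end{equation}
Thus $\ell(z_i)$ is an average, with strictly positive weights, of the numbers $\ell(z_j)$ with $j\in J_i$ active.

The index $0$ is active and $\ell(z_0)=0$.
Choose $j\ge1$ with $\bar y\in U_j$ and $\delta_j<\ell(\bar y)$.
Then $j\in J_0$ is active and $\ell(z_j)>0$, so (\ref{eq:mean}) with $i=0$ forces $\ell(z_{i_1})<0$ for some active $i_1$.
Applying (\ref{eq:mean}) repeatedly, we find active indices $i_1<i_2<\cdots$ with $\ell(z_{i_{k+1}})\le\ell(z_{i_k})$.
But $z_{i_k}$ is within $\delta_{i_k}$ of a point of $G(x)$, at which $\ell\ge0$.
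Therefore
$$-\delta_{i_k}\le\ell(z_{i_k})\le\ell(z_{i_1})<0\qquad\forall k\ge1,$$
which is impossible because $\delta_{i_k}\to0$.
\qed

\begin{remark}
Conversely, if $z\in Z$ and $G(z_0)=\emptyset$, then all the weights in (\ref{eq:T}) vanish and $T(z)=z$.
So the solutions described in Theorem \ref{th:main} are precisely the first coordinates of the fixed points of $T$.
\end{remark}

\begin{remark}
The proof in \cite{CaGiPa18} rests on Corollary 2.1 of that paper: a lower semicontinuous map $\Phi:C\rightrightarrows C$ with nonempty convex values has a fixed point.
This fact has not been used above, and it now follows from Theorem \ref{th:main}.
Indeed, if $\fix\Phi$ were empty, then $K:=\Phi$ and $f:=0$ would satisfy all the assumptions although (\ref{eq:qep}) would have no solution.
\end{remark}

One might hope to do without the auxiliary points $z_1,z_2,\ldots$ by taking a limit of approximate fixed points, as is done for maps with closed graph.
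The next example shows what goes wrong.

\begin{example}
Let $C:=[0,1]$, $f:=0$ and
$$K(x):=\left\{\begin{array}{ll}
(x,1] & \mbox{ if } 0<x<1,\\
\{1\} & \mbox{ if } x\in\{0,1\}.
\end{array}\right.$$
Theorem \ref{th:main} applies and the only solution is $1$.
Every $x\in(0,1)$ satisfies $\dist(x,K(x))=0$ without being a fixed point, and these points accumulate at $0$, where $\dist(0,K(0))=1$.
\end{example}

We finish by comparing the two proofs.
The map $G$ is due to \cite{CaGiPa18}.
Its lower semicontinuity is checked there by cases, with a preliminary connectedness argument and separate treatments of $D=C$ and $\inte_C D=\emptyset$.
The description of $E(U)$ as a union of three closed sets covers all of this; it is a variant of a familiar pasting argument (see, for instance, \cite[Lemma 4.2]{CoZu19}).

The main saving comes afterwards.
The selection theorem quoted in \cite{CaGiPa18} is proved in \cite{Mi56} in four stages.
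Approximate selections are built from partitions of unity.
They are improved successively so as to converge to a selection of the map with closed values.
This result is applied countably many times to obtain a pointwise dense family of selections.
Finally a series of these selections is shown to lie in the original, possibly nonclosed, values.
All four stages are replaced here by formula (\ref{eq:T}) and the averaging identity (\ref{eq:mean}).

Some ingredients have clear precedents.
Encoding equilibria as the rest points of a map which shifts weight towards better alternatives is the method of Nash \cite{Na51}.
Giving positive weights to a dense family of points, so that their average avoids every proper supporting hyperplane, is the idea of \cite[Lemma 5.1]{Mi56}.
Averages over finer and finer families of points or sets have been used to construct selections by Michael \cite{Mi59} and, by means of probability measures, by Repov\v{s}, Semenov and \v{S}\v{c}epin \cite{ReSeSc93}.
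What we have not found in the literature is the device of treating all these averages as unknowns of the same fixed point problem as $x$.
They are then needed at one point only, and their continuous dependence on $x$ never has to be established.

\section{Conclusions}

The existence theorem of \cite{CaGiPa18}, including the position of the solution, has been derived from one application of the Brouwer theorem in product form and one separation of a point from a convex set.
Lower semicontinuity serves only to provide the continuous weights $w_j$, and convexity of the values only to provide the function $\ell$.
The other existence theorems of \cite{CaGiPa18} are obtained there by verifying the assumptions of Theorem \ref{th:main}, so the present proof can serve as their basis as well.

\begin{thebibliography}{00}

\bibitem{Fa72}
Fan K.:
A minimax inequality and applications.
In: Shisha O. (ed.): Inequalities III, pp. 103--113. Academic Press, New York (1972)

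\bibitem{Cu95}
Cubiotti P.:
Existence of solutions for lower semicontinuous quasiequilibrium problems.
Comput. Math. Appl. 30, 11--22 (1995)

\bibitem{Cu97}
Cubiotti P.:
Existence of Nash equilibria for generalized games without upper semicontinuity.
Internat. J. Game Theory 26, 267--273 (1997)

\bibitem{CaGiPa18}
Castellani M., Giuli M., Pappalardo M.:
A Ky Fan minimax inequality for quasiequilibria on finite-dimensional spaces.
J. Optim. Theory Appl. 179, 53--64 (2018). Numbering as in arXiv:1712.03583

\bibitem{Mi56}
Michael E.:
Continuous selections. I.
Ann. of Math. 63, 361--382 (1956)

\bibitem{CoZu19}
Cotrina J., Z\'u\~niga J.:
Quasi-equilibrium problems with non-self constraint map.
J. Global Optim. 75, 177--197 (2019). Numbering as in arXiv:1803.03707

\bibitem{CaGi20}
Castellani M., Giuli M.:
Existence of quasiequilibria in metric vector spaces.
J. Math. Anal. Appl. 484, 123751 (2020)

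\bibitem{Na51}
Nash J.:
Non-cooperative games.
Ann. of Math. 54, 286--295 (1951)

\bibitem{Ro70}
Rockafellar R.T.:
Convex Analysis.
Princeton University Press, Princeton (1970)

\bibitem{Ty35}
Tychonoff A.:
Ein Fixpunktsatz.
Math. Ann. 111, 767--776 (1935)

\bibitem{Mi59}
Michael E.:
Convex structures and continuous selections.
Canad. J. Math. 11, 556--575 (1959)

\bibitem{ReSeSc93}
Repov\v{s} D., Semenov P.V., \v{S}\v{c}epin E.V.:
On zero-dimensional Milutin maps and Michael selection theorems.
Topology Appl. 54, 77--83 (1993)

\end{thebibliography}
\end{document}
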